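# PROXIMAL POINT METHODS WITH NON-VANISHING ERRORS FOR MONOTONE EQUILIBRIUM PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable monotone equilibrium problems, and maximal monotone inclusions, in a reflexive, strictly convex and smooth Banach space $E$. Every proximal subproblem is solved with an unknown error, which has a fixed relative part and an absolute part $\delta$. The relative error may be any number below 1, either in the computed point or in the proximal equation. We give an algorithm whose residual after $N$ subproblems is $O(N^{-a}+\delta)$, where $a$ is governed by the norm of the $E$-valued discrete Hilbert transform on $N$ points. In UMD spaces, such as $L^p$ and $W^{k,p}$ with $1<p<\infty$, the exponent is a positive constant. If $E$ is uniformly convex and the absolute errors vanish suitably, a restarted version converges strongly, although the relative error stays fixed. Conversely, if the proximal equation carries a positive relative error, a deterministic method with a uniform rate exists only when $E$ is superreflexive. In $\ell^p$, $p\ge2$, the best exponent for such methods has the order $1/p$ given by our algorithm.

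**Keywords.** Computational error; Equilibrium problem; Hilbert transform; Proximal point method; Superreflexive space.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K15, 90C33, 46B20.

## 1. INTRODUCTION

Let $C$ be a nonempty, closed and convex subset of a real Banach space $E$ with duality mapping $J$. Given $f:C\times C\to\mathbb R$, the equilibrium problem $\mathrm{EP}(f,C)$ asks for $x^*\in C$ such that
$$f(x^*,y)\ge0,\qquad\forall y\in C.$$
It contains convex minimization, variational inequalities and Nash equilibria as special cases. Proximal methods reduce it to a sequence of regularized problems: given $w\in E$, find $x\in C$ with
$$f(x,y)+\lambda\langle y-x,J(x-w)\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
This is the regularization used, for instance, in [15]. The other standard one has $Jx-Jw$ in place of $J(x-w)$. The two agree in Hilbert spaces, and in general after moving the origin to $w$.

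Subproblems are seldom solved exactly. Djafari Rouhani and Mohebbi [3] proved strong convergence of an anchored proximal method for quasi-equilibrium problems in uniformly convex and uniformly smooth spaces, allowing a bounded sequence of errors. However, their errors are multiplied by weights that tend to zero faster than the anchoring coefficients. This raises the question of what can be computed in a Banach space when the accuracy of the computation never improves.

Earlier results are of three kinds. In the first, errors are summable or otherwise vanish. This goes back to Rockafellar [19]; see [11, 23] for recent estimates involving weighted sums of errors.

In the second, a fixed relative error is allowed, as in the hybrid method of Solodov and Svaiter [21] and its Banach space versions by Iusem and Gárciga Otero [7] and Iusem and Nasri [8]. These methods correct each step by means of an exactly known element of the graph of the operator, so the error vector must be available.

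In the third, the errors are unknown and persistent. Zaslavski [25] and Le, Mordukhovich and Théra [10] obtain approximate solutions in Hilbert spaces. Vasin et al. [22] prove convergence of the Euclidean extragradient method when the relative error is at most of the order of the inverse square root of the condition number.

The difficulty with unknown errors is visible in the usual estimates for the distance to a solution. The gain in one step is the square of the step length, while the error is multiplied by the distance itself. A fixed relative error can therefore outweigh the gain as soon as the steps become short. We know of no earlier dimension-free rate for general monotone problems in non-Hilbertian spaces under such errors.

In this paper, the center $w$ in (1.1) is a convex combination of the anchor and all previously computed points, with slowly decaying weights. We prove the following results.

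1. For every relative error below 1, in the point or in the equation, the residual after $N$ steps is $O(N^{-a}+\delta)$. The exponent is constant in UMD spaces, and it can be chosen so that $N^{-a}\to0$ in every superreflexive space (Theorem 3.1 and Corollary 3.2).
2. In uniformly convex spaces, a restarted version converges strongly under fixed relative errors and suitably vanishing absolute errors (Theorem 3.3).
3. For deterministic methods and a positive relative error in the equation, superreflexivity is necessary for a uniform rate. Moreover, our exponent has the optimal order in $p$ for $\ell^p$, $p\ge2$ (Theorem 4.1).

The proof does not use a decreasing distance. We sum the monotonicity inequalities over all pairs of iterates. The algorithm controls the half of this sum that refers to the past, and the half that refers to the future differs from it essentially by a small multiple of the Hilbert transform. Summing in this way is the multiplier idea of Zames and Falb [24], brought into optimization in [12]. Fractional memory has been used for gradient descent [5], and multiple anchors for unbiased random noise [2]. Formula (3.7) is a discrete form of a classical relation between left and right fractional integrals [20, §11].

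Unlike [3], we assume that $f$ is monotone rather than pseudo-monotone, and that the constraint set is fixed. Example 4.3 shows that no uniform rate is possible for the constraint mappings admitted in [3].

Section 2 describes the errors and the required geometry. Section 3 contains the algorithms and their analysis, Section 4 the lower bounds, and Section 5 some applications.

## 2. PRELIMINARIES

Throughout, $E$ is reflexive, strictly convex and smooth. Thus $J:E\to E^*$ is a bijection, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The space is *superreflexive* if it has an equivalent uniformly convex norm.

We impose the following conditions on $f$.

- B1: $f(x,x)=0$ for all $x\in C$.
- B2: $f(\cdot,y)$ is upper semicontinuous for all $y\in C$.
- B3: $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.
- B4: $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

After dividing $f$ by $\lambda$, we may take $\lambda=1$. We identify operators with their graphs.

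**Proposition 2.1** ([1]). *Under B1–B4, the operator*
$$A_f=\{(x,g)\in C\times E^*: f(x,y)\ge\langle y-x,g\rangle\ \ \forall y\in C\}$$
*is maximal monotone, and its zeros are the solutions of $\mathrm{EP}(f,C)$.*

We therefore work with an arbitrary maximal monotone operator $A\subset E\times E^*$ and put $S=A^{-1}(0)$. For every $w\in E$ there is a unique $x$ with $J(w-x)\in Ax$ (see [18]). We call it the *exact proximal point* at $w$. For $A=A_f$, it is the solution of (1.1).

**Definition 2.2.** Let $\sigma,\tau,\delta\ge0$. A point $z\in E$ is an *inexact proximal point* at $w$ if there is $(x,g)\in A$ such that
$$\|z-x\|\le\sigma\|w-x\|+\delta,\qquad \|g-J(w-x)\|\le\tau\|w-x\|+\delta.\tag{2.1}$$

Here $\sigma$ is the relative error in the point and $\tau$ the relative error in the equation. An algorithm receives only $z$, and the errors may depend on its whole history. We assume that
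$$\gamma:=1-\sigma-\tau-\sigma\tau>0.$$
If one of $\sigma,\tau$ is zero, the other may be any number below 1. Accuracy is measured by the residual
$$\operatorname{res}(y)=\inf_{(x,g)\in A}\max\{\|x-y\|,\|g\|\}.$$
For $A=A_f$, the inequality $\operatorname{res}(y)<\varepsilon$ provides $x\in C$ within distance $\varepsilon$ of $y$ such that $f(x,v)\ge-\varepsilon\|v-x\|$ for all $v\in C$.

We give $E^N$ and $(E^*)^N$ the norm $\|\mathbf x\|=(\sum_{n=0}^{N-1}\|x^n\|^2)^{1/2}$ and the natural pairing. A scalar matrix acts on $E^N$, with norm at most the Euclidean operator norm of the matrix of its absolute values. Define
$$(H_N)_{rs}=\frac1{s-r}\quad(r\ne s),\qquad (H_N)_{rr}=0,\qquad h_N(E)=\|H_N\|_{E^N\to E^N}.$$

**Proposition 2.3.**

(i) *If $E$ is a UMD space, then $h(E):=\sup_Nh_N(E)<\infty$. If $E$ is a closed subspace of an $L^p$ space, $1<p<\infty$, then $h(E)\le c_0\max\{p,p/(p-1)\}$ for an absolute constant $c_0$.*

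(ii) *If $E$ is superreflexive, it has an equivalent norm for which the modulus of convexity of $\ell^2(\mathbb Z;E)$ is at least $c\varepsilon^q$, for some $c>0$ and $q\ge2$.*

(iii) *If $E$ is not superreflexive, then for every $m$ there are $e_1,\dots,e_m$ in the unit ball of $E$ and $e_1^*,\dots,e_m^*$ in the unit ball of $E^*$ such that $\langle e_j,e_i^*\rangle$ equals $1/2$ for $i\le j$ and $0$ for $i>j$.*

These are known facts. UMD spaces are exactly those for which the Hilbert transform is bounded on $L^2(\mathbb R;E)$ [6, Chapter 5]. Its matrix on unit step functions differs from a multiple of $H_N$ by a summable kernel, which gives the first part of (i). The bound for $L^p$ follows from M. Riesz's theorem, Fubini's theorem and [4, Theorem 5.6.1]. Part (ii) combines Pisier's renorming theorem [16] with [13, Theorem 1.e.9]. Part (iii) is due to James [9].

Estimates of the following type go back to Pisier (see [17]). We include a proof.

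**Lemma 2.4.** *If $E$ is superreflexive, there are $c_1>0$ and $\theta\in(0,1)$ such that $h_N(E)\le c_1(\log N)^{1-\theta}$ for all $N\ge2$.*

*Proof.* Renorming changes $h_N(E)$ by a bounded factor, so we use the norm in Proposition 2.3(ii). Let $U$ be the shift on $\ell^2(\mathbb Z;E)$. Up to sign, $H_N$ is a compression of
$$\mathcal H=\sum_{k=1}^{N-1}\frac{U^k-U^{-k}}k .$$
Fix $y$ with $\|y\|=1$, and put
$$P_i=2^{-i}\sum_{k=0}^{2^i-1}U^k,\qquad d_i=(P_i-P_{i+1})y=\tfrac12(I-U^{2^i})P_iy,\qquad\varepsilon_i=\|d_i\|\le1.$$
The vectors $P_iy$ and $U^{2^i}P_iy$ have the same norm, which is at most 1. Their midpoint is $P_{i+1}y$, and their distance is $2\varepsilon_i$. Hence $\|P_{i+1}y\|\le\|P_iy\|-c\varepsilon_i^q$, and so $\sum_i\varepsilon_i^q\le1/c$. We also have
$$\|(U^k-U^{-k})P_i\|\le4k2^{-i}.\tag{2.2}$$

If $\varepsilon_i>0$, split the sum defining $\mathcal Hd_i$ into three ranges.

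- By (2.2), the terms with $k\le2^i\varepsilon_i$ contribute at most $4\varepsilon_i$.
- By the triangle inequality, those with $2^i\varepsilon_i<k\le2^i/\varepsilon_i$ contribute at most $2\varepsilon_i(1+2\log(1/\varepsilon_i))$.
- The remaining two-sided kernel has total variation at most $4\varepsilon_i2^{-i}$. Its composition with $\frac12(I-U^{2^i})$ therefore has norm at most $2\varepsilon_i$.

Thus $\|\mathcal Hd_i\|\le\varepsilon_i(8+4\log(1/\varepsilon_i))\le8\sqrt{\varepsilon_i}$. For $m=\lceil\log_2N\rceil$, (2.2) gives $\|\mathcal HP_my\|\le4$. Since $y=P_my+\sum_{i<m}d_i$, Hölder's inequality yields
$$\|\mathcal Hy\|\le4+8c^{-1/(2q)}m^{1-1/(2q)}.$$
We may take $\theta=1/(2q)$. ∎

## 3. RATES AND STRONG CONVERGENCE

In this section, $A$ is maximal monotone, $S\ne\emptyset$ and $\gamma>0$. For $0<a<1$, put $\alpha_0=1$ and
$$\alpha_n=\prod_{k=1}^n\Big(1-\frac ak\Big),\qquad\omega_n=\alpha_{n-1}-\alpha_n=\frac an\alpha_{n-1}\qquad(n\ge1).$$
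Then $\omega_n>0$, $\alpha_n+\sum_{j=1}^n\omega_j=1$ and $\alpha_n\le(n+1)^{-a}$.

**Algorithm 1.**

**1. Initialization:** Take $u\in E$, $N\ge1$ and
$$0<a\le\frac{\gamma}{4(h_N(E)+10)}.\tag{3.1}$$

**2. Iterative step:** For $n=0,\dots,N-1$, let $z^n$ be an inexact proximal point at
$$w^n=\alpha_nu+\sum_{j=1}^n\omega_jz^{n-j}.\tag{3.2}$$

**3. Output:** Return $\hat z=z^n$, where $n$ minimizes $s_n=\|z^n-w^n\|+N^{-a}\|z^n-u\|$.

The algorithm needs neither $\delta$ nor the distance from $u$ to $S$.

**Theorem 3.1.** *Let $D=d(u,S)$. For all errors allowed by (2.1), the output of Algorithm 1 satisfies*
$$\operatorname{res}(\hat z)\le\frac{81}{\gamma^2}\big(DN^{-a}+\delta\big),\tag{3.3}$$
$$\|\hat z-u\|\le\frac{39}\gamma\big(D+N^a\delta\big).\tag{3.4}$$

Proposition 2.3(i) and Lemma 2.4 turn this into explicit rates.

**Corollary 3.2.** (i) *If $E$ is a UMD space, then (3.3) holds for all $N$ with the fixed exponent $a=\gamma/(4h(E)+40)$.*

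(ii) *If $E$ is superreflexive, there are $c,\theta>0$, depending only on $E$, such that the largest $a$ allowed by (3.1) gives*
$$\operatorname{res}(\hat z)\le\frac{81}{\gamma^2}\Big(D\,e^{-c\gamma(\log N)^\theta}+\delta\Big),\qquad N\ge2.$$

To obtain convergence of the iterates, we run Algorithm 1 from several anchors. Fix a list $\nu^1,\nu^2,\dots$ containing all finitely supported rational probability vectors on $\{0,1,2,\dots\}$, with $\nu^k$ supported in $\{0,\dots,k-1\}$. Repetitions are allowed, so such a list exists.

**Algorithm 2.**

**1. Initialization:** Take $y^0=u\in E$. Choose $a_k$ satisfying (3.1) for $N=2^k$, with $\rho_k:=2^{-ka_k}\to0$. Lemma 2.4 makes this possible when $E$ is superreflexive.

**2. Iterative step:** At stage $k\ge1$, put $u^k=\sum_{i<k}\nu^k_iy^i$. Run Algorithm 1 with $N=2^k$ and $a=a_k$ from each of $u^1,\dots,u^k$. Among the $k$ outputs, let $y^k$ be one nearest to $u$.

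**Theorem 3.3.** *Let $E$ be uniformly convex. Suppose that the errors at stage $k$ satisfy (2.1) with fixed $\sigma,\tau$ and with $\delta=\delta_k=o(\rho_k)$. Then $\{y^k\}$ converges strongly to a point of $S$, and $\operatorname{res}(y^k)=O(\rho_k)$. Computing $y^k$ takes at most $k2^{k+1}$ subproblems in total.*

We prove the two theorems after two lemmas. Let $L$ be the lower triangular $N\times N$ matrix defined by
$$(L\mathbf x)_n=x^n-\sum_{j=1}^n\omega_jx^{n-j},\qquad0\le n<N.$$

**Lemma 3.4.** *Let $x^*\in S$ and $(x^n,g^n)\in A$ for $0\le n<N$. Put $\mathbf x=(x^n-x^*)_n$ and $\mathbf g=(g^n)_n$. Then*
$$\langle(L+L^T)\mathbf x,\mathbf g\rangle\ge0.\tag{3.5}$$

*Proof.* The matrix $L+L^T$ has off-diagonal entries $-\omega_{|i-j|}$ and row sums $\alpha_i+\alpha_{N-1-i}$. Hence the left side of (3.5) equals
$$\sum_{i<j}\omega_{j-i}\langle x^i-x^j,g^i-g^j\rangle+\sum_i(\alpha_i+\alpha_{N-1-i})\langle x^i-x^*,g^i\rangle.$$
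Every term is nonnegative by monotonicity. ∎

**Lemma 3.5.** *If $0<a\le1/8$, then $\Theta=L^TL^{-1}$ satisfies*
$$\|\Theta-I\|_{E^N\to E^N}\le a\,(h_N(E)+10).\tag{3.6}$$
*Moreover, $\|L^{-1}\|\le e^aN^a$.*

*Proof.* **Step 1: the entries of $\Theta$.** Let $\ell_k$ and $m_k$ be the Taylor coefficients of $(1-\zeta)^a$ and $(1-\zeta)^{-a}$. They satisfy $\ell_0=m_0=1$ and
$$(k+1)\ell_{k+1}=(k-a)\ell_k,\qquad(k+1)m_{k+1}=(k+a)m_k.$$
Put $\beta_n=\prod_{k=1}^n(1+a/k)$, with $\beta_0=1$. Then $k\ell_k=-a\alpha_{k-1}$ and $km_k=a\beta_{k-1}$ for $k\ge1$. In particular, $L_{ij}=\ell_{i-j}$ and $(L^{-1})_{ij}=m_{i-j}$ for $i\ge j$. This gives
$$\|L^{-1}\|\le\sum_{k<N}m_k=\beta_{N-1}\le e^aN^a.$$

Fix $i,j$, and put $t_k=(k-i)(k-j)\ell_{k-i}m_{k-j}$ for $k\ge\max\{i,j\}$. The first of these numbers is zero, and the recurrences give
$$t_{k+1}-t_k=a(j-i-a)\,\ell_{k-i}m_{k-j}.$$
Thus the sum $\Theta_{ij}=\sum_{k=\max\{i,j\}}^{N-1}\ell_{k-i}m_{k-j}$ telescopes. With $r=N-1-i$ and $s=N-1-j$, we obtain
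$$\Theta_{ij}=\frac{a\,\alpha_r\beta_s}{s-r+a}.\tag{3.7}$$
In the reversed indices $r,s$, this reads $\Theta=\Pi(I+aH_N+aV)$. Here $\Pi=\operatorname{diag}(\alpha_r\beta_r)$, $V_{rr}=0$, and
$$V_{rs}=\frac{\beta_s/\beta_r-1}{s-r+a}-\frac a{(s-r)(s-r+a)}\qquad(r\ne s).$$

**Step 2: the remainder.** Since $\alpha_r\beta_r=\prod_{k=1}^r(1-a^2/k^2)$, we have $\|\Pi\|\le1$ and $\|\Pi-I\|\le2a^2$.

For $r\ne s$, put $k=\min\{r,s\}+1$, $l=\max\{r,s\}+1$ and $t=l/k$. The inequality $1+a/i\le(1+1/i)^{2a}$ and the convexity of $b\mapsto t^b$ give
$$|\beta_s/\beta_r-1|\le t^{2a}-1\le8a(t^{1/4}-1)\le8a(t-1)t^{-3/4}.$$
Since $|s-r|=k(t-1)$ and $|s-r+a|\ge\frac78|s-r|$, it follows that
$$|V_{rs}|\le\frac{8a}7\Big(8k^{-1/4}l^{-3/4}+\frac1{(s-r)^2}\Big).$$
The symmetric matrix with off-diagonal entries $k^{-1/4}l^{-3/4}$ and zero diagonal has norm at most 8. This follows from Schur's test, because
$$\sum_{k<i}k^{-1/4}i^{-3/4}k^{-1/2}+\sum_{l>i}i^{-1/4}l^{-3/4}l^{-1/2}\le8i^{-1/2}.$$
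Hence $\|V\|\le\frac{8a}7(64+\pi^2/3)\le77a$. We conclude that $\|\Theta-I\|\le ah_N(E)+79a^2$, which implies (3.6). ∎

**Proof of Theorem 3.1.** Choose $x^*\in S$ with $\|u-x^*\|=D$. Let $(x^n,g^n)\in A$ be a pair associated with $w^n,z^n$ by (2.1), and define $\mathbf x,\mathbf g$ as in Lemma 3.4. Put
$$\xi^n=w^n-x^n,\qquad X=\|\boldsymbol\xi\|,\qquad B=\delta\sqrt N+D\Big(\sum_{n<N}\alpha_n^2\Big)^{1/2}.$$

**Step 1: we show that $X\le8B/\gamma$.** By (3.2), $L\mathbf x=\mathbf b-\boldsymbol\xi$, where
$$b^n=\alpha_n(u-x^*)+\sum_{j=1}^n\omega_j(z^{n-j}-x^{n-j}).$$
Since $\sum_j\omega_j\le1$, Young's inequality and (2.1) give
$$\|\mathbf b\|\le\sigma X+B,\qquad\|(g^n-J\xi^n)_n\|\le\tau X+B.\tag{3.8}$$
Lemma 3.4 says that $\langle(I+\Theta)(\mathbf b-\boldsymbol\xi),\mathbf g\rangle\ge0$. By (3.1) and Lemma 3.5, $\|\Theta-I\|\le\gamma/4$. Therefore
$$\langle\boldsymbol\xi,\mathbf g\rangle\le\|\mathbf g\|\Big(\|\mathbf b\|+\frac\gamma8(X+\|\mathbf b\|)\Big).\tag{3.9}$$

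Suppose that $X>8B/\gamma$, and put $t=B/X<\gamma/8$. As $\gamma\le\min\{1-\sigma,1-\tau\}$, (3.8) yields
$$\|\mathbf b\|\le(\sigma+t)X\le X,\qquad\|\mathbf g\|\le(1+\tau+t)X\le2X,\qquad\langle\boldsymbol\xi,\mathbf g\rangle\ge(1-\tau-t)X^2.$$
Substituting in (3.9), we get
$$1-\tau-t\le(1+\tau+t)(\sigma+t)+\frac\gamma2\le(1+\tau)\sigma+3t+\frac\gamma2.$$
Thus $\gamma\le4t+\gamma/2<\gamma$, a contradiction.

**Step 2: the output.** Put $\varepsilon=DN^{-a}+\delta$. We have $a\le1/40$ and $\sum_{n<N}\alpha_n^2\le N^{1-2a}/(1-2a)$. Step 1 and (2.1) therefore give
$$X\le\frac{9\varepsilon}\gamma\sqrt N,\qquad\|(z^n-w^n)_n\|\le2X+\delta\sqrt N\le\frac{19\varepsilon}\gamma\sqrt N.$$
By (3.2), $L(z^n-u)_n=(z^n-w^n)_n$. Using the bound on $L^{-1}$, we obtain
$$\min_ns_n\le\Big(\frac1N\sum_ns_n^2\Big)^{1/2}\le(1+e^a)\frac{19\varepsilon}\gamma\le\frac{39\varepsilon}\gamma.$$
This proves (3.4). At the minimizing index, (2.1) gives $(1-\sigma)\|\xi^n\|\le s_n+\delta$, so $\|\xi^n\|\le40\varepsilon/\gamma^2$. Both $\|z^n-x^n\|$ and $\|g^n\|$ are at most $2\|\xi^n\|+\delta$, and (3.3) follows. ∎

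**Proof of Theorem 3.3.** By (3.4) and the choice of $y^k$,
$$\|y^k-u\|\le\|u^j-u\|+\frac{39}\gamma\Big(d(u^j,S)+\frac{\delta_k}{\rho_k}\Big),\qquad j\le k.\tag{3.10}$$
Since $u^1=u$, the sequence $\{y^k\}$ is bounded, and hence so is $\{u^j\}$. Now (3.3) gives $\operatorname{res}(y^k)=O(\rho_k)$.

Choose $(x^k,g^k)\in A$ with $x^k-y^k\to0$ and $g^k\to0$. If $\bar y$ is a weak cluster point of $\{y^k\}$, monotonicity gives $\langle x-\bar y,g\rangle\ge0$ for all $(x,g)\in A$. By maximality, $\bar y\in S$.

Let $Q$ be the closed convex hull of $\{y^k:k\ge0\}$. It is weakly closed, so all weak cluster points lie in $S\cap Q$. This set is therefore nonempty, closed and convex. Let $y^*$ be its unique point nearest to $u$.

The anchors $u^j$ are dense in $Q$. Letting first $k\to\infty$ in (3.10), and then letting $u^j$ approach $y^*$, we find
$$\limsup_{k\to\infty}\|y^k-u\|\le\|y^*-u\|.$$
By weak lower semicontinuity of the norm, every weak cluster point equals $y^*$. Thus $y^k-u\rightharpoonup y^*-u$, and the norms converge. Uniform convexity gives $y^k\to y^*$. Finally, the number of subproblems is $\sum_{i\le k}i2^i\le k2^{k+1}$. ∎

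**Remark 3.6.** The restriction $\sigma<1$ is necessary, since $\sigma=1$ allows the answer $z=w$ at every $w$. The order $\delta$ in (3.3) is also optimal. Indeed, let $\|v\|=\delta$ and $A_\pm=\{\pm v\}\times E^*$. The answer $z=0$ is always admissible for both operators, and every point has residual at least $\delta$ for one of them.

## 4. NECESSITY OF THE ASSUMPTIONS

A *deterministic $N$-step method* chooses points $w^1,\dots,w^N$ and receives an inexact proximal point at each. It then returns a point $w^{N+1}$. Every choice may be an arbitrary function of the earlier answers.

Fix $\sigma=\delta=0$ and $\tau\in(0,1)$. For a given method, take the supremum of $\operatorname{res}(w^{N+1})$ over all maximal monotone operators with a zero in the unit ball and all admissible answers. Let $\mathcal R_N(E,\tau)$ be the infimum of this quantity over all deterministic $N$-step methods.

**Theorem 4.1.** *Let $\tau\in(0,1)$.*

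(i) *$\mathcal R_N(E,\tau)\to0$ if and only if $E$ is superreflexive. Otherwise, $\mathcal R_N(E,\tau)\ge10^{-4}\tau$ for every $N$.*

(ii) *There is an absolute constant $c>0$ such that, for $2\le p<\infty$,*
$$\frac\tau4(N+1)^{-2/p}\le\mathcal R_N(\ell^p,\tau)\le\frac{81}{(1-\tau)^2}N^{-c(1-\tau)/p}.$$

We build the operator while the method runs, in the manner of Nemirovsky and Yudin [14]. In place of the subdifferential of a maximum of affine functions, we use the increments of their running maximum.

Let $\varphi_1,\dots,\varphi_n$ be affine functions on $E$ whose linear parts $b_j\in E^*$ have norm at most 1. Put $T_0=0$ and
$$T_k=\max\{0,\varphi_1,\dots,\varphi_k\},\qquad G_k(x)=\frac\tau2\sum_{j=1}^k\big(T_j(x)-T_{j-1}(x)\big)b_j.$$

**Lemma 4.2.** *Each $G_k$ is maximal monotone, and*
$$\langle x-x',G_k(x)-G_k(x')\rangle\ge\frac\tau4\big(T_k(x)-T_k(x')\big)^2.\tag{4.1}$$
*If $T_n(w)=T_k(w)$, then the exact proximal point of $G_k$ at $w$ is an inexact proximal point of $G_n$ at $w$, with $\sigma=\delta=0$.*

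*Proof.* Put $t_j=T_j(x)-T_{j-1}(x)$, define $t_j'$ likewise at $x'$, and let $\Delta_j=T_j(x)-T_j(x')$. We have $t_j\ge0$ and $\varphi_j(x)\le T_j(x)$, with equality in the latter when $t_j>0$. The same holds at $x'$. Therefore
$$(t_j-t_j')\big(\varphi_j(x)-\varphi_j(x')\big)\ge(\Delta_j-\Delta_{j-1})\Delta_j\ge\tfrac12(\Delta_j^2-\Delta_{j-1}^2).$$
Summation gives (4.1). A continuous monotone operator defined on all of $E$ is maximal.

Now let $G_k(z)=J(w-z)$. Since $T_n$ and $T_k$ are 1-Lipschitz and agree at $w$,
$$\|G_n(z)-J(w-z)\|\le\frac\tau2\big(T_n(z)-T_k(z)\big)\le\tau\|w-z\|.\qquad∎$$

**Proof of Theorem 4.1.** The upper bounds follow from Theorem 3.1, Corollary 3.2 and Proposition 2.3(i).

For the lower bounds, we use $N+1$ rounds. In round $k$, we append affine functions depending on $w^k$. If $k\le N$, we answer with the exact proximal point of the operator built so far. We shall ensure that no later function exceeds the current running maximum at $w^k$. By Lemma 4.2, all answers are then admissible for the final operator $G$. Write $T$ for the final running maximum and $w=w^{N+1}$.

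(i) Suppose that $E$ is not superreflexive. Put $\kappa=1/(16(N+1))$. Take a system as in Proposition 2.3(iii), with $m$ large, and let $I_0=\{1,\dots,m\}$.

In round $k$, first append $\langle\cdot,b\rangle-1$, where $\|b\|=1$ and $\langle w^k,b\rangle=\|w^k\|$. If $\|w^k\|>3$, put $I_k=I_{k-1}$ and append nothing more.

Otherwise, the numbers $\langle w^k,e_i^*\rangle$ lie in $[-3,3]$. Choose $I'\subset I_{k-1}$ on which they differ by at most $\kappa$, and are either all at most $1/4$ or all greater than $1/4$. By the pigeonhole principle, we can keep a fraction of $I_{k-1}$ that depends only on $N$. In the two cases, append respectively
$$\tfrac14-\tfrac12\langle\cdot,e_i^*\rangle-k\kappa\quad(i=\min I'),\qquad\text{or}\qquad\tfrac12\langle\cdot,e_i^*\rangle-k\kappa\quad(i=\max I').\tag{4.2}$$
Put $I_k=I'\setminus\{i\}$. The appended function is at least $1/16$ at $w^k$, and is negative at $e_j$ for every $j\in I_k$. For $m$ large enough in terms of $N$, all sets $I_k$ are nonempty.

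We check the requirement on later functions at $w^k$. Those of the first kind are at most $\|w^k\|-1$. If $\|w^k\|>3$, the same holds for those of the form (4.2). If $\|w^k\|\le3$, a later function of the form (4.2) has its index in $I'$. Without the offsets, it exceeds the function chosen in round $k$ by at most $\kappa/2$ at $w^k$, while its offset is larger by at least $\kappa$. So the requirement holds.

Take $x^*=e_j$ with $j\in I_{N+1}$. Then $\|x^*\|\le1$, $T(x^*)=0$ and $G(x^*)=0$. The last round ensures that $T(w)\ge\max\{1/16,\|w\|-1\}$. If $\|x-w\|\le1/32$, then $T(x)\ge T(w)/2$ and $\|x-x^*\|\le34T(w)$. By (4.1),
$$\|G(x)\|\ge\frac{\tau T(x)^2}{4\|x-x^*\|}\ge\frac{\tau T(w)}{544}\ge10^{-4}\tau.$$
Hence $\operatorname{res}(w)\ge10^{-4}\tau$.

(ii) Put $n=N+1$ and $r=n^{-1/p}$. In round $k$, choose an unused coordinate in $\{1,\dots,n\}$ at which $|w^k|$ is largest. Let $b_k$ be that coordinate functional, with its sign chosen so that $\langle w^k,b_k\rangle\ge0$. Append $\varphi_k=r+\langle\cdot,b_k\rangle$. Then $\varphi_j(w^k)\le\varphi_k(w^k)$ for $j>k$, as required.

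All the $\varphi_k$ vanish at a vector with $n$ entries $\pm r$, which is a zero of $G$ of norm 1. Also $T(w)\ge r$. If $\|x-w\|\le r/2$, Hölder's inequality gives
$$\|G(x)\|\ge n^{-1/p}\,\frac\tau2\,T(x)\ge\frac\tau4r^2.$$
Hence $\operatorname{res}(w)\ge\tau r^2/4$. ∎

These operators come from bifunctions satisfying B1–B4, namely $f(x,y)=\langle y-x,G(x)\rangle$ on $C=E$. Thus Theorem 4.1 also holds within the class of monotone equilibrium problems.

The algorithm in [3] accesses a constraint mapping $K$ through $x\mapsto P_{K(x)}x$, which is assumed quasi $\phi$-nonexpansive and demiclosed. The next example shows that these assumptions permit no uniform rate under relative errors, even in a Hilbert space.

**Example 4.3.** Let $C=E=\ell^2$, $f=0$ and $0<\sigma<1$. Fix a unit vector $e$, and put $v(x)=\sigma x/\|x\|$ for $x\ne0$ and $v(0)=\sigma e$. For a unit vector $x^*\perp e$, define $K(x)=\{Px\}$, where
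$$Px=\begin{cases}x-v(x)+\sigma^2x^*,&x\perp x^*,\\ x^*,&\text{otherwise}.\end{cases}$$
For $x\perp x^*$, we have $\|x-Px\|\ge\sigma$ and
$$\|Px-x^*\|^2\le\|x\|^2+\sigma^2+(1-\sigma^2)^2\le\|x-x^*\|^2.$$
So $K$ is quasi-nonexpansive and demiclosed, with unique fixed point $x^*$. For $x\perp x^*$, the answer $x-v(x)$ is within $\sigma\|x-Px\|$ of $Px$ and does not depend on $x^*$.

Run any deterministic method for $N$ steps with these answers. Then choose $x^*$ orthogonal to $e$, to all queries and to the output $y$. All answers are admissible, and $d(y,K(y))\ge\sigma$.

**Remark 4.4.** We do not know whether a polynomial rate is possible in every superreflexive space, or whether our exponent has the optimal order as $p\to1$. The pseudo-monotone case also remains open here, since Lemma 3.4 uses monotonicity. The numerical constants have not been optimized.

## 5. APPLICATIONS

In the examples below, $E$ is $\ell^p$, $L^p$ or $W^{k,p}$ with $1<p<\infty$, and the problem has a solution. These spaces are uniformly convex, smooth and isometric to closed subspaces of $L^p$ spaces. We may thus take $a=c\gamma/\max\{p,p/(p-1)\}$, with an absolute constant $c>0$.

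**Example 5.1.** Let $f$ satisfy B1–B4. Suppose that an inner solver for (1.1), started at $w$, reduces the distance to the exact proximal point by a fixed factor $\sigma<1$. Then (2.1) holds with $\tau=\delta=0$. However close $\sigma$ is to 1, Algorithm 2 with $a_k=a$ converges strongly to a solution of $\mathrm{EP}(f,C)$. Its residual decays polynomially in the number of calls to the solver, whose accuracy never has to be increased.

**Example 5.2.** Let $F:E\to E^*$ be monotone and $\Lambda$-Lipschitz. Suppose that only approximate values are available, with
$$\|\tilde F(w)-F(w)\|\le\tau_0\|\tilde F(w)\|+\delta_0,\qquad\tau_0<1.$$
Choose $\lambda>\Lambda/(1-\tau_0)$, and put $z=w-\lambda^{-1}J^{-1}\tilde F(w)$. Taking $x=z$ and $g=F(z)/\lambda$ shows that (2.1) holds for $A=F/\lambda$, with
$$\sigma=0,\qquad\tau=\tau_0+\Lambda/\lambda,\qquad\delta=\delta_0/\lambda.$$
Algorithm 1 is then explicit. After $N$ evaluations it gives $\|F(\hat z)\|=O(\lambda DN^{-a}+\delta_0)$, with a constant depending only on $\tau$.

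**Example 5.3.** Suppose that $d(x,S)\le\kappa\|g\|$ for all $(x,g)\in A$, as holds for strongly monotone operators. Then $d(y,S)\le(1+\kappa)\operatorname{res}(y)$. Restart Algorithm 1 from its own output, with
$$N=\big\lceil(162(1+\kappa)/\gamma^2)^{1/a}\big\rceil.$$
By (3.3), the successive outputs $v^k$ satisfy
$$d(v^{k+1},S)\le\tfrac12d(v^k,S)+81\gamma^{-2}(1+\kappa)\delta.$$
If $\delta=0$, then (3.4) shows that $\{v^k\}$ converges R-linearly to a solution. No relation between the relative errors and $\kappa$ is required.
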